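\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{geometry}
\usepackage[onehalfspacing]{setspace}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A short proof of the Dutch-book theorem\\ for complete consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent learns about one of finitely many states and may bet on it after each observation. He gives no probability to states that the observation rules out, and he takes a nonzero bet only if its subjective expected payoff is strictly positive. Catonini and Lanzani showed that three conditions are equivalent: his generalized odds ratios agree; his beliefs come from a lexicographic prior by Bayes rule with the true likelihoods; he accepts no system of bets whose objective expected payoff is nonpositive in every state and negative in some. We give a short, self-contained proof, with zero probabilities allowed. The prior is written in closed form: in the table of generalized odds ratios, the number of finite entries in a state's row is its rank, and their sum is its weight. The Dutch book is verified by one telescoping sum.
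\end{abstract}

\newpage

\section{Introduction}

Dutch-book arguments defend a rule for forming beliefs by showing that those who break it can be made to lose money. Catonini and Lanzani (2022, henceforth CL) bring this reasoning to misspecified learning. There are finitely many states, and each determines the objective probabilities of the contingencies in which an agent may find himself. In each contingency, the agent has a belief over the states that remain possible, and he accepts a nonzero bet exactly when he expects to gain from it. A Dutch book is a system of bets that gives him a nonpositive objective expected payoff in every state, and a negative one in some state. The main theorem of CL says that he avoids Dutch books if and only if he updates a lexicographic prior with the true likelihoods, and if and only if any two ways of computing the odds between two states from his beliefs give the same answer. How much work does it take to prove this?

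The difficulty lies in the zeros. Odds can be zero or infinite, and some pairs of states cannot be compared at all. To recover the prior, CL peel off layers of states recursively, and show by a graph argument that the layers exhaust the state space. They then split each layer into connected components, propagate weights from a base state in each component, and check that the weights fit the remaining comparisons. A further argument identifies the support of each belief. To obtain a Dutch book, they first reduce an inconsistent cycle of comparisons to one without repeated states, and then unroll a recursion for the stakes.

We prove the same theorem without these constructions. First, and most importantly, the prior has a formula. Arrange the odds in a table with one row and one column for each state, leaving a blank where two states cannot be compared. Then
\begin{center}
\emph{the rank of a state is the number of finite entries in its row,\\ and its weight is the sum of those entries.}
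\end{center}
Lower ranks come first in the prior. The formula works because two states that receive positive probability in the same contingency have proportional rows, while a possible state that receives zero probability there has more finite entries than they do. This one comparison of rows delivers both the support of each belief and Bayes rule on it.

Second, we measure stakes in units of objective expected payoff. The payoffs along any inconsistent cycle then telescope, whether or not states and contingencies repeat, so the cycle needs no preparation. Inserting one constant in the same bets also gives CL's bound on robustness to errors of the bookmaker.

The proof invokes no outside result, and it needs neither a separation argument nor an induction on the levels of the prior. We do not revisit CL's other theorem, which concerns deterministic Dutch books.

\paragraph{Related literature}

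The theorem and all the definitions are due to CL, and we prove the three implications in their order. Our argument that a lexicographic prior excludes Dutch books is their averaging argument, applied at a single level. Our bets are a rescaled variant of their cycle bets; the idea is the familiar one behind currency arbitrage. The contribution is the closed-form prior and the removal of the auxiliary steps listed above. Dutch books in expectation under every parameter value, and their link with Bayes rule, go back to Freedman and Purves (1969).

Product conditions along cycles have a long history. Cs\'{a}sz\'{a}r (1955) uses them to represent conditional probabilities by ordered families of measures (see also R\'{e}nyi, 1956), and Siniscalchi (2020) uses one to characterize consistent beliefs in dynamic games. Rodrigues-Neto (2009) and Hellwig (2013) characterize common priors by cycle equations, and Schipper (2026) does so for ranking functions. Slavkovic and Sullivant (2006) give the corresponding conditions for compatibility of conditional distributions. Emerson (2026) treats zeros in that problem through strongly connected components, with a base point in each.

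Both ingredients of our formula are classical when taken separately. Counting the elements on one side of a point is the textbook way to represent a finite preorder numerically. Summing ratios recovers the weights from a complete table of positive, consistent ratios (Luce, 1959; Saaty, 1977). Tables with zero and infinite entries are the relative probabilities of Kohlberg and Reny (1997), and a description of conditional probability systems by ranks and probabilities appears in Merotto and Wolitzky (2026). What we observe is that counting and summing can be applied directly to an \emph{incomplete} table with zero and infinite entries. There is no need to complete it or to decompose it first.

\section{Framework}

Let $\mathcal{S}$ be a finite set of \emph{states} and $\mathcal{H}$ a finite or countable set of \emph{contingencies}. In CL, contingencies are the nodes of a collection of trees, and each state determines an objective distribution over the paths from roots to leaves. We only need the resulting probability $p(h|s)$ that the path visits $h$ when the state is $s$. The set
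\begin{equation*}
S(h)=\{s\in\mathcal{S}:p(h|s)>0\}
\end{equation*}
of states consistent with $h$ is assumed nonempty for every $h$.

One example will accompany the definitions.

\begin{example}
A machine has one of four faults, $\mathcal{S}=\{A,B,C,D\}$. A mechanic runs a test that returns one of three codes, $\mathcal{H}=\{a,b,c\}$, with probabilities
\begin{equation*}
\begin{array}{c|ccc}
p(h|s) & a & b & c\\ \hline
A & 1/2 & 0 & 1/2\\
B & 1/4 & 3/4 & 0\\
C & 0 & 1/2 & 1/2\\
D & 0 & 1 & 0
\end{array}
\end{equation*}
Thus $S(a)=\{A,B\}$, $S(b)=\{B,C,D\}$, and $S(c)=\{A,C\}$.\hfill$\triangle$
\end{example}

\section{Belief systems}

A \textbf{belief system} $\mu$ assigns to each $h\in\mathcal{H}$ a probability measure $\mu(\cdot|h)$ on $\mathcal{S}$ with $\mu(S(h)|h)=1$. A \textbf{lexicographic conditional probability system} (LCPS; Blume et al., 1991) is a list $(\mu^{1},\dots,\mu^{M})$ of probability measures whose supports partition $\mathcal{S}$.

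\begin{definition}
The belief system $\mu$ is \textbf{completely consistent} if there is an LCPS such that, for all $h\in\mathcal{H}$ and $s\in\mathcal{S}$,
\begin{equation*}
\mu(s|h)=\frac{p(h|s)\mu^{m}(s)}{\sum_{t\in\mathcal{S}}p(h|t)\mu^{m}(t)},
\end{equation*}
where $\mu^{m}$ is the first measure in the list with $\mu^{m}(S(h))>0$.
\end{definition}

The next notion makes no reference to a prior. For $s,t\in S(h)$ with $\mu(s|h)+\mu(t|h)>0$, the \textbf{discounted odds ratio} is
\begin{equation*}
o(s,t|h)=\frac{\mu(s|h)/p(h|s)}{\mu(t|h)/p(h|t)}\in[0,\infty].
\end{equation*}
It is finite exactly when $\mu(t|h)>0$. A \textbf{chain} from $s^{0}$ to $s^{n}$, of length $n\geq1$, is a sequence of discounted odds ratios
\begin{equation*}
o(s^{0},s^{1}|h^{1}),\ o(s^{1},s^{2}|h^{2}),\ \dots,\ o(s^{n-1},s^{n}|h^{n})
\end{equation*}
that does not contain both $0$ and $\infty$. States and contingencies may repeat. The \textbf{value} of the chain is the product of its terms, and is called a \textbf{generalized odds ratio} between $s^{0}$ and $s^{n}$. The chain is \textbf{closed} if $s^{n}=s^{0}$.

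\begin{definition}
The belief system $\mu$ is \textbf{completely coherent} if, for all $s,t\in\mathcal{S}$, any two chains from $s$ to $t$ have the same value.
\end{definition}

Two operations on chains will be used. Running a chain backwards inverts its value, with $1/0=\infty$ and $1/\infty=0$. Joining two chains of finite value end to start gives a chain, since no term is infinite, and multiplies their values.

\begin{example}
Let the mechanic's beliefs be $\mu(A|a)=\mu(B|a)=1/2$, $\mu(B|b)=1$, and $\mu(A|c)=1$. Then $o(A,B|a)=1/2$ and $o(C,B|b)=o(D,B|b)=o(C,A|c)=0$. Every term that enters $C$ or $D$ is infinite and every term that leaves them is zero. So these two states can only be endpoints of a chain, and no chain connects them. It follows that $\mu$ is completely coherent. With ones on the diagonal, the values of the chains from the row state to the column state are
\begin{equation*}
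\begin{array}{c|cccc}
 & A & B & C & D\\ \hline
A & 1 & 1/2 & \infty & \infty\\
B & 2 & 1 & \infty & \infty\\
C & 0 & 0 & 1 & \\
D & 0 & 0 & & 1
\end{array}
\end{equation*}
Now let $\hat{\mu}$ agree with $\mu$ at $a$ and $b$, but set $\hat{\mu}(A|c)=\hat{\mu}(C|c)=1/2$. Under $\hat{\mu}$, the closed chain $o(A,C|c),\,o(C,B|b),\,o(B,A|a)$ has value $1\cdot0\cdot2=0$ and its reverse has value $\infty$. Hence $\hat{\mu}$ is not completely coherent.\hfill$\triangle$
\end{example}

\section{Dutch books and Dutch-booking}

A \textbf{system of gambles} $g$ specifies a real payoff $g(s|h)$ to the agent for each state $s$ and contingency $h$.

\begin{definition}
A system $g$ is a \textbf{Dutch book} if the objective expected payoff
\begin{equation*}
\sum_{h\in\mathcal{H}}p(h|s)g(s|h)
\end{equation*}
is nonpositive for every $s$ and negative for some $s$.\footnote{When $\mathcal{H}$ is infinite, these series are required to converge. The books that we construct have finitely many nonzero payoffs.} The agent \textbf{accepts} $g$ if, at every $h$, either $g(\cdot|h)$ is identically zero or $\sum_{s}\mu(s|h)g(s|h)>0$. He \textbf{can be Dutch-booked} if he accepts some Dutch book.
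\end{definition}

\begin{example}
Consider the following payoffs, with all others equal to zero:
\begin{equation*}
\begin{array}{ll}
g(A|c)=-2, & g(C|c)=5/2,\\
g(C|b)=-5/2,\quad & g(B|b)=1/3,\\
g(B|a)=-1, & g(A|a)=3/2.
\end{array}
\end{equation*}
Under $\hat{\mu}$, the mechanic expects to gain $1/4$ at $c$, $1/3$ at $b$, and $1/4$ at $a$, so he accepts. His objective expected payoff is $-1/4$ under $A$ and zero under the other faults.\hfill$\triangle$
\end{example}

\section{The Dutch-book theorem for complete consistency}

The following is Theorem 2 of CL.

\begin{theorem}
\label{Th: main}Let $\mathcal{S}$ be finite. For every belief system $\mu$, these three conditions are equivalent:
\begin{enumerate}
\item $\mu$ is completely coherent;
\item $\mu$ is completely consistent;
\item an agent with beliefs $\mu$ cannot be Dutch-booked.
\end{enumerate}
\end{theorem}

The example shows how the proof finds the prior.

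\begin{example}
In the table for $\mu$, the rows $A,B,C,D$ have $2,2,3,3$ finite entries, which add up to $3/2,\,3,\,1,\,1$. So $A$ and $B$ form the first level, and $C$ and $D$ the second. Normalizing the sums within levels gives $\mu^{1}=(1/3,2/3,0,0)$ and $\mu^{2}=(0,0,1/2,1/2)$, and Bayes rule returns the mechanic's beliefs.\hfill$\triangle$
\end{example}

\bigskip

\textbf{Proof of Theorem \ref{Th: main}.}

$\mathbf{1\Rightarrow2)}$ When there is a chain from $s$ to $t$, write $o(s,t)$ for the common value of such chains. A closed chain has the same value as its reverse, hence value $1$, so we may set $o(s,s)=1$ for every $s$. Joining chains gives
\begin{equation}
o(s,u)=o(s,t)\,o(t,u)\qquad\text{whenever }o(s,t)\text{ and }o(t,u)\text{ are finite.}
\label{Eq: product}
\end{equation}
Let $F(s)$ be the set of states $u$ for which $o(s,u)$ is defined and finite, and define the \emph{rank} and the \emph{weight} of $s$ by
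\begin{equation}
k(s)=|F(s)|,\qquad w(s)=\sum_{u\in F(s)}o(s,u).
\label{Eq: formula}
\end{equation}
Since $s\in F(s)$, we have $1\leq w(s)<\infty$. Group the states by rank, normalize $w$ on each group, and list the resulting measures in increasing order of rank. This is an LCPS.

Fix $h$ and a state $t$ with $\mu(t|h)>0$. For any $s\in S(h)$, the ratio $o(s,t)=o(s,t|h)$ is finite, so $F(t)\subseteq F(s)$ by (\ref{Eq: product}).
\begin{itemize}
\item If $\mu(s|h)=0$, then $o(t,s)=\infty$. So $s\in F(s)\setminus F(t)$, and $k(s)>k(t)$.
\item If $\mu(s|h)>0$, then $F(s)=F(t)$ by symmetry, and $k(s)=k(t)$. Summing (\ref{Eq: product}) over $u\in F(t)$ gives $w(s)=o(s,t|h)\,w(t)$, that is,
\begin{equation*}
\frac{\mu(s|h)}{\mu(t|h)}=\frac{p(h|s)w(s)}{p(h|t)w(t)}.
\end{equation*}
\end{itemize}
Thus the support of $\mu(\cdot|h)$ consists of the states of lowest rank in $S(h)$, and on those states $\mu(s|h)$ is proportional to $p(h|s)w(s)$. This is complete consistency.

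\bigskip

$\mathbf{2\Rightarrow3)}$ Suppose that the agent accepts a Dutch book $g$. The set $H^{\ast}$ of contingencies where $g(\cdot|h)$ is not identically zero is nonempty. Let $\nu$ be the first measure in the LCPS with $\nu(S(h))>0$ for some $h\in H^{\ast}$, and let $q(h)=\sum_{s}\nu(s)p(h|s)$. For all $h\in H^{\ast}$ and $s\in\mathcal{S}$,
\begin{equation*}
\nu(s)p(h|s)=q(h)\mu(s|h).
\end{equation*}
Indeed, both sides vanish if $q(h)=0$, and otherwise $\mu(\cdot|h)$ is derived from $\nu$ by Bayes rule. As $q(h)>0$ for some $h\in H^{\ast}$, acceptance gives
\begin{equation*}
\sum_{s\in\mathcal{S}}\nu(s)\sum_{h\in\mathcal{H}}p(h|s)g(s|h)=\sum_{h\in H^{\ast}}q(h)\sum_{s\in\mathcal{S}}\mu(s|h)g(s|h)>0.
\end{equation*}
But the left-hand side is nonpositive for a Dutch book.

\bigskip

$\mathbf{3\Rightarrow1)}$ Suppose that two chains with the same endpoints have values $v<v^{\prime}$. Both $v$ and $1/v^{\prime}$ are finite, so the first chain followed by the reverse of the second is a closed chain of value $r=v/v^{\prime}<1$. Denote its terms, all finite, by $o_{i}=o(s^{i-1},s^{i}|h^{i})$ for $i=1,\dots,n$, where $s^{n}=s^{0}$. Set
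\begin{equation*}
x_{0}=1,\qquad x_{i}=o_{i}x_{i-1}+\varepsilon.
\end{equation*}
Since $x_{n}\rightarrow r$ as $\varepsilon\rightarrow0$, we can fix $\varepsilon>0$ with $x_{n}<1$. Writing $\mathbf{1}_{t}$ for the indicator function of state $t$, offer at $h^{i}$ the gamble
\begin{equation*}
\gamma_{i}=\frac{x_{i}}{p(h^{i}|s^{i})}\,\mathbf{1}_{s^{i}}-\frac{x_{i-1}}{p(h^{i}|s^{i-1})}\,\mathbf{1}_{s^{i-1}}.
\end{equation*}
Because $o_{i}$ is finite, $\mu(s^{i}|h^{i})>0$, and the agent's expectation of $\gamma_{i}$ at $h^{i}$ is
\begin{equation*}
\frac{\mu(s^{i}|h^{i})}{p(h^{i}|s^{i})}\,(x_{i}-o_{i}x_{i-1})>0.
\end{equation*}
So he accepts the system $g(\cdot|h)=\sum_{i:\,h^{i}=h}\gamma_{i}$, where an empty sum is zero. His objective expected payoff, as a function of the state, telescopes:
\begin{equation*}
\sum_{h\in\mathcal{H}}p(h|\cdot)g(\cdot|h)=\sum_{i=1}^{n}\left(x_{i}\mathbf{1}_{s^{i}}-x_{i-1}\mathbf{1}_{s^{i-1}}\right)=(x_{n}-1)\,\mathbf{1}_{s^{0}}.
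\end{equation*}
Hence $g$ is a Dutch book.\hfill$\blacksquare$

\subsection{Robustness to errors of the bookmaker}

CL obtain the last implication from their Proposition 1, which allows the bookmaker's likelihoods to be somewhat wrong. Our proof of Theorem \ref{Th: main} did not need that result, but the same bets yield its bound.

Fix $\beta\geq1$. Call likelihoods $\hat{p}$ \textbf{$\beta$-close} to $p$ if
\begin{equation*}
0<\frac{\hat{p}(h|s)}{p(h|s)}\leq\beta\,\frac{\hat{p}(h^{\prime}|s)}{p(h^{\prime}|s)}\qquad\text{for all }h,h^{\prime}\in\mathcal{H}\text{ and }s\in S(h)\cap S(h^{\prime}).
\end{equation*}

\begin{proposition}
Suppose that $\mu$ has a closed chain of length $n$ and value $r\in[0,1)$, and let $\beta\geq1$ satisfy $\beta^{n}r<1$. Then the agent accepts a system of gambles that is a Dutch book under every $\hat{p}$ that is $\beta$-close to $p$.
\end{proposition}

\textbf{Proof.} In the construction above, replace $x_{i-1}$ by $\beta x_{i-1}$ both in the recursion and in $\gamma_{i}$. Now $x_{n}\rightarrow\beta^{n}r<1$ as $\varepsilon\rightarrow0$, so again we can take $x_{n}<1$, and the agent accepts as before. Let $\lambda(h,s)=\hat{p}(h|s)/p(h|s)$. Collecting terms, the expected payoff under $\hat{p}$ is
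\begin{equation*}
\sum_{i=1}^{n-1}x_{i}\left[\lambda(h^{i},s^{i})-\beta\lambda(h^{i+1},s^{i})\right]\mathbf{1}_{s^{i}}+\left[x_{n}\lambda(h^{n},s^{0})-\beta\lambda(h^{1},s^{0})\right]\mathbf{1}_{s^{0}}.
\end{equation*}
Each $x_{i}$ is positive. By $\beta$-closeness every bracket is nonpositive, and the last is negative because $x_{n}<1$.\hfill$\blacksquare$

\section{Conclusion}

With finitely many states, the equivalence of complete coherence, complete consistency, and immunity to Dutch books rests on three short computations. If the odds agree, counting and adding the finite entries in each row of their table produces a lexicographic prior. Given such a prior, one of its levels certifies that an accepted system of gambles is not a Dutch book. If the odds disagree, the bets along a closed chain telescope into one.

\end{document}
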